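\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bxout}{\mathbf{x}_{\mathrm{out}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}

\title{An Elementary Lower Bound for Finding Stationary Points\\ with Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
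\maketitle

\begin{abstract}
We give a short proof of the theorem of Drori and Shamir~\cite{ds} that stochastic gradient descent (SGD) needs $\Omega(\epsilon^{-4})$ iterations to find an $\epsilon$-stationary point of a smooth function, even with adaptive step sizes and aggregation of the iterates. The original proof obtains its hard instance from the theory of smooth interpolation. Ours is an explicit function, analyzed with the chain rule. It gives the same almost-sure conclusion, in the same dimension, with no loss in the constants.
\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) minimizes a function $f$ by repeatedly stepping against an unbiased estimate of its gradient. When $f$ is nonconvex, the usual goal is a point with $\norm{\nabla f(\bx)}\le\epsilon$, and Ghadimi and Lan~\cite{gl} showed that $\Ocal(\epsilon^{-4})$ steps suffice in expectation if $\nabla f$ is Lipschitz. The main lower bound of Drori and Shamir~\cite[Theorem~2]{ds} matches this rate in a strong form. For a wide class of adaptive step-size and aggregation rules, there is an instance on which the gradient is almost surely \emph{the same vector} at all $T$ iterates and at the output, and this vector has norm of order $T^{-1/4}$.

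Their proof starts from a separable function which has the required gradients but is unbounded from below. Most of the effort goes into repairing this, using the following ingredients:
\begin{enumerate}
\item \textbf{Interpolation conditions.} A characterization of the finite sets of values and gradients that extend to a function with Lipschitz gradient~\cite{thg}.
\item \textbf{Bounded interpolation.} A refinement that controls the minimum of the extension~\cite[Theorem~7]{ds}, which in turn rests on a convex interpolation theorem from~\cite{drori}.
\item \textbf{A new value at the output.} A lemma that changes the function value at all possible outputs while preserving the interpolation conditions~\cite[Lemma~1]{ds}.
\end{enumerate}

We show that all three can be dropped. As in~\cite{ds}, let the gradient have norm $G$, and let each step receive noise $\pm\sigma$ in a new coordinate. A step of size $\eta>0$ lowers the linear part of the objective by $\eta G^2$, and raises the $\ell_1$ norm of the noise coordinates by $\eta\sigma$. So adding $G^2/\sigma$ times this $\ell_1$ norm cancels the descent exactly, for every step size and every average of the iterates. We flatten the absolute values at the few places the method can visit, at a small cost. The resulting function $F$ has a small gradient \emph{everywhere}, and so it can be bounded from below by simply composing it with a scalar function. (The bumps used in~\cite{ds} have slopes proportional to the step sizes, and admit no such gradient bound.) Specifically:
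\begin{itemize}
\item We prove \cite[Theorem~2]{ds} in full, using only calculus. This is \thmref{thm:main} in Subsection~\ref{subsec:main}, and is the purpose of the paper.
\item As a by-product, we get an $\Omega(\epsilon^{-3})$ instance with Lipschitz Hessian which is bounded from below. In~\cite{ds} this step was missing for lack of suitable interpolation conditions. See \thmref{thm:hessian} in Subsection~\ref{subsec:hessian}.
\item For completeness, we also shorten the proof of the other $\Omega(\epsilon^{-4})$ bound in~\cite{ds}, which concerns convex quadratics. See \thmref{thm:quad} in Section~\ref{sec:convex}.
\end{itemize}

Several ideas are taken from Drori and Shamir: the noise distribution, the use of a linear coordinate plus even functions of the other coordinates, and the observation that this noise makes adaptive coefficients deterministic. Our scalar function is a one-sided Huber function~\cite{huber}, and smooth truncation is a familiar device in lower bounds (see e.g.~\cite{carmon}, where it is applied to the argument of the objective). What we add is the flattened $\ell_1$ term, which lets such a truncation replace interpolation.

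We close with the related results known to us. Arjevani et al.~\cite{acdfsw} prove an $\Omega(\epsilon^{-4})$ bound for all algorithms. Their longer argument uses location-dependent noise, and gives neither a constant gradient nor the constants of~\cite{ds}. One-dimensional instances are known for constant step sizes~\cite{jmm} and for predetermined non-increasing ones~\cite{fhl}, but these do not cover adaptive steps with aggregation. Crawshaw and Liu~\cite{cl} adapt the construction of~\cite{ds} to relaxed smoothness, and invoke \cite[Lemma~1]{ds} to bound it from below. We are not aware of an earlier proof of \thmref{thm:main} that avoids interpolation.

\section{Setting and Notation}\label{sec:setting}

Vectors are written in bold, and $[n]=\{1,\dots,n\}$. We put $z_+=\max\{z,0\}$ and $\clip(z)=\min\{z_+,1\}$. The number of iterates is $T\ge2$, and the number of steps is $n=T-1$. A point of $\reals^T$ is written $\bx=(u,v_1,\dots,v_n)$, and $\be_0,\dots,\be_n$ is the corresponding basis.

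Given an objective $f$, a starting point $\bx_1$ and noise vectors $\bxi_t$, the methods we consider compute
\begin{equation}\label{eq:sgd}
\bg_t=\nabla f(\bx_t)+\bxi_t,\qquad \bx_{t+1}=\bx_t-\eta_t\bg_t\quad(t\in[n]),\qquad \bxout=\sum_{t=1}^T\zeta_t\bx_t .
\end{equation}
The step size $\eta_t$ is any deterministic function of the Gram matrix (the norms and inner products) of $\bx_1,\dots,\bx_t,\bg_1,\dots,\bg_t$. The aggregation coefficients $\zeta_t$ are any deterministic functions of the Gram matrix of $\bx_1,\dots,\bx_T,\bg_1,\dots,\bg_n$. We call this \emph{adaptive SGD with aggregation}. Neither the $\eta_t$ nor the $\zeta_t$ are restricted in sign or size.

\section{Lower bounds in the non-convex case}

We first prove the main theorem, and then show that a smoother version of the same function handles Lipschitz Hessians.

\subsection{Objectives with Lipschitz gradient}\label{subsec:main}

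The building block is a version of $\lambda|r|$ that is flat at prescribed points. Its second derivative is kept below $L/2$, to leave room for the curvature that truncation will add.

\begin{lemma}\label{lem:h}
Let $L,\lambda>0$, and let $A\subset[0,\infty)$ consist of $0$ and at most two other points. There is an even function $h:\reals\to\reals$ with $h(0)=0$, whose derivative is continuous and piecewise linear, such that $|h'|\le\lambda$, $-L\le h''\le L/2$ wherever $h''$ exists, and
\[
h'(\pm a)=0,\qquad h(\pm a)\ge\lambda a-3\lambda^2/L\qquad\text{for all }a\in A.
\]
\end{lemma}

\begin{proof}
Between consecutive points $p<q$ of $A$, set
\[
h'(r)=\min\bigl\{\lambda,\ \tfrac L2(r-p),\ L(q-r)\bigr\}.
\]
Set $h'(r)=0$ for $r\ge\max A$, let $h(0)=0$, and extend $h$ evenly. Only the lower bound on $h(a)$ needs checking. On $[p,q]$ we have
\[
\lambda-h'(r)\le\bigl(\lambda-\tfrac L2(r-p)\bigr)_++\bigl(\lambda-L(q-r)\bigr)_+ .
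\]
The two terms integrate to at most $\lambda^2/L$ and $\lambda^2/(2L)$, the areas of two triangles. Since $[0,a]$ consists of at most two such intervals, $\lambda a-h(a)\le3\lambda^2/L$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider any adaptive SGD method with aggregation, and let $L,\Delta,\sigma,G>0$ satisfy
\begin{equation}\label{eq:budget}
4(T-1)G^4/\sigma^2+G^2\le L\Delta .
\end{equation}
Then there are a function $f:\reals^T\to\reals$ with $L$-Lipschitz gradient, a point $\bx_1$ with $f(\bx_1)-\inf f\le\Delta$, independent noise vectors with $\E[\bxi_t]=\mathbf 0$ and $\norm{\bxi_t}=\sigma$, and a vector $\bgamma$ of norm $G$, such that for every outcome of the noise,
\[
\nabla f(\bx_1)=\dots=\nabla f(\bx_T)=\nabla f(\bxout)=\bgamma .
\]
In particular, one may take
\[
\norm{\bgamma}^2=\frac{\sigma}{16(T-1)}\Bigl(\sqrt{64L\Delta(T-1)+9\sigma^2}-3\sigma\Bigr).
\]
\end{theorem}

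The last value is the one in \cite[Theorem~2]{ds}. It is the positive root $G^2$ of $4(T-1)G^4/\sigma^2+\frac32G^2=L\Delta$, so it satisfies~\eqref{eq:budget}.

\begin{proof}
We (1) run the method on a linear function, (2) cancel the descent at the points it can reach, and (3) truncate the result from below.

\medskip\noindent\emph{Step 1: the linear run.}
Let $\bx_1=\mathbf 0$, $\bgamma=G\be_0$, and $\bxi_t=\pm\sigma\be_t$ with independent uniform signs. Run the method on $\bx\mapsto\langle\bgamma,\bx\rangle$. Then $\bg_t=\bgamma+\bxi_t$, and the inner products $\langle\bg_s,\bg_t\rangle=G^2+\sigma^2\mathbf 1_{s=t}$ do not depend on the signs. If $\eta_1,\dots,\eta_{t-1}$ are non-random, then $\bx_1,\dots,\bx_t$ are fixed linear combinations of the $\bg_k$, so the Gram matrix that determines $\eta_t$ is non-random too. By induction all $\eta_t$ are constants, and then so are all $\zeta_t$. Hence every iterate, and the output, has the form
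\begin{equation}\label{eq:S}
-\sum_{k=1}^na_k\,(G\be_0\pm\sigma\be_k),\qquad a_k\in C_k:=\Bigl\{0,\ \eta_k,\ \eta_k\sum_{t>k}\zeta_t\Bigr\}.
\end{equation}
Let $S$ be the set of all points~\eqref{eq:S}, over all choices of the $a_k$ and the signs. If $\nabla f=\bgamma$ on $S$, then by induction on $t$ the run on $f$ coincides with the linear run. It therefore suffices to find such an $f$ with $L$-Lipschitz gradient and $f(\mathbf 0)-\inf f\le\Delta$.

\medskip\noindent\emph{Step 2: cancelling the descent.}
Let $\lambda=G^2/\sigma$, let $h_k$ be given by \lemref{lem:h} for $A_k=\{\sigma|a|:a\in C_k\}$, and define
\[
F(\bx)=Gu+\sum_{k=1}^nh_k(v_k),\qquad B=3n\lambda^2/L,\qquad M=G^2+n\lambda^2 .
\]
Then $F(\mathbf 0)=0$, and $\norm{\nabla F}^2\le M$ everywhere. At a point~\eqref{eq:S} we have $u=-G\sum_ka_k$ and $|v_k|=\sigma|a_k|\in A_k$. Thus on $S$,
\[
\nabla F=\bgamma\qquad\text{and}\qquad F\ge\sum_{k=1}^n\bigl(-G^2a_k+G^2|a_k|-3\lambda^2/L\bigr)\ge-B .
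\]

\medskip\noindent\emph{Step 3: truncation.}
Define
\[
f=\phi\circ F,\qquad\text{where}\quad\phi(0)=0,\quad\phi'(z)=\clip\Bigl(1+\frac{L(z+B)}{2M}\Bigr).
\]
Since $\phi(z)=z$ and $\phi'(z)=1$ for $z\ge-B$, we have $f(\mathbf 0)=0$ and $\nabla f=\bgamma$ on $S$. To the left of $-B$, the slope $\phi'$ falls linearly to zero over an interval of length $2M/L$. So by~\eqref{eq:budget},
\[
f\ \ge\ -B-M/L\ =\ -(4n\lambda^2+G^2)/L\ \ge\ -\Delta .
\]
Finally, $\nabla f=\phi'(F)\nabla F$ is Lipschitz, being a product of bounded Lipschitz functions, so its Lipschitz constant is the essential supremum of $\norm{\nabla^2f}$. Outside a null set (finitely many hyperplanes and two level sets of $F$),
\begin{equation}\label{eq:hess}
\nabla^2f=\phi'(F)\operatorname{diag}(0,h_1'',\dots,h_n'')+\phi''(F)\,\nabla F\,\nabla F^\top .
\end{equation}
The first matrix has eigenvalues in $[-L,L/2]$, because $0\le\phi'\le1$. The second has eigenvalues in $[0,L/2]$, because $0\le\phi''\le L/(2M)$ and $\norm{\nabla F}^2\le M$. Hence $-LI\preceq\nabla^2f\preceq LI$.
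\end{proof}

Taking $G=2\epsilon$ in~\eqref{eq:budget} shows that $\Omega(L\Delta\sigma^2\epsilon^{-4})$ iterations are necessary whenever $\epsilon^2\le L\Delta/8$. The infimum of $f$ is attained, since $\phi$ is constant near $-\infty$.

\begin{remark}[A gradient at the last iterate]\label{rem:last}
Like the proof in~\cite{ds}, ours uses the $T-1$ noise vectors that appear in~\eqref{eq:sgd}. The statement in~\cite{ds} can also be read as letting the aggregation rule see a further stochastic gradient $\bg_T$. For this, add a coordinate that $f$ ignores and put $\bxi_T$ along it. The proof is then unchanged. Appendix~\ref{app} shows that even this extra coordinate can be avoided.
\end{remark}

\subsection{Objectives with Lipschitz Hessian}\label{subsec:hessian}

The instance in \cite[Theorem~3]{ds} has a Lipschitz Hessian and gives an $\Omega(\epsilon^{-3})$ bound, but it is unbounded from below and is analyzed without aggregation. Our construction removes both restrictions, though here we do not track numerical constants. The exponent is not new: see also~\cite{second} for bounds that use other noise models.

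\begin{theorem}\label{thm:hessian}
There is a universal constant $c>0$ with the following property. Let $L,\rho,\Delta,\sigma,G>0$ satisfy
\[
nG^4/\sigma^2+G^2\le cL\Delta\qquad\text{and}\qquad n^2G^6/\sigma^3+G^3\le c\rho\Delta^2 .
\]
Then the conclusion of \thmref{thm:main} holds, with $\norm{\bgamma}=G$, for a function $f$ that also has a $\rho$-Lipschitz Hessian. This remains true if the coefficients may depend on the exact Hessians at the iterates computed so far.
\end{theorem}

\begin{proof}
Keep Step~1 and the definitions of $\lambda$, $A_k$, $F$ and $M$, and change only $h_k$ and $\phi$. Fix a $C^\infty$ function $\psi:\reals\to[0,1]$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$, and let $\omega=\Delta/(8n\lambda)$. Take $h_k$ even, $h_k(0)=\phi(0)=0$, and
\[
h_k'(r)=\lambda\prod_{a\in A_k}\psi\bigl(|r-a|/\omega\bigr)\quad(r\ge0),\qquad\phi'(z)=\psi(2+2z/\Delta).
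\]
Then $\phi\ge-\Delta$, and $h_k$ is smooth and constant near each point of $\pm A_k$. Also $h_k'=\lambda$ on $[0,\infty)$ except within distance $\omega$ of $A_k$, so $h_k(a)\ge\lambda a-4\lambda\omega$ for $a\in A_k$. As in Step~2, $F\ge-\Delta/2$ on $S$. Since $\phi(z)=z$ for $z\ge-\Delta/2$, the function $f=\phi\circ F$ has $\nabla f=\bgamma$ and $\nabla^2f=0$ on $S$. So the run on $f$ is again the linear run.

The higher derivatives of $F$ are diagonal tensors, so $\norm{\nabla^2F}=\Ocal(\lambda/\omega)=\Ocal(M/\Delta)$ and $\norm{\nabla^3F}=\Ocal(\lambda/\omega^2)=\Ocal(n^2\lambda^3/\Delta^2)$. Moreover $|\phi''|=\Ocal(1/\Delta)$ and $|\phi'''|=\Ocal(1/\Delta^2)$. By the chain rule,
\begin{align*}
\norm{\nabla^2f}&\le\norm{\nabla^2F}+|\phi''|M=\Ocal(M/\Delta),\\
\norm{\nabla^3f}&\le\norm{\nabla^3F}+3|\phi''|\sqrt M\,\norm{\nabla^2F}+|\phi'''|M^{3/2}=\Ocal\bigl((n^2\lambda^3+G^3)/\Delta^2\bigr).
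\end{align*}
For small enough $c$, these are at most $L$ and $\rho$ respectively.
\end{proof}

\section{Lower bounds in the convex quadratic case}\label{sec:convex}

Without aggregation, and for standard step-size schedules, \cite[Theorem~4]{ds} gives an $\Omega(\epsilon^{-4})$ bound on convex quadratics with Gaussian noise. We keep its division into small and large steps, and replace the separate calculations for each schedule by one recursion. This section is independent of the previous one.

\begin{theorem}\label{thm:quad}
Let $L,\Delta,\sigma>0$, $K\ge1$ and $\delta\in(0,1)$. Suppose the step sizes $\eta_1,\dots,\eta_n\ge0$ are fixed in advance and satisfy
\[
\text{(a)}\quad\sum_t\eta_t\le K\sqrt T/L\qquad\text{or}\qquad\text{(b)}\quad\min_t\eta_t\ge1/(KL\sqrt T).
\]
Then for every $d\ge24\ln(T/\delta)$ there are a convex quadratic $f$ on $\reals^d$ with $L$-Lipschitz gradient and a point $\bx_1$ with $f(\bx_1)-\inf f=\Delta$ such that, under independent $\mathcal N(\mathbf 0,\frac{\sigma^2}dI_d)$ noise, with probability at least $1-\delta$,
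\[
\min_{t\in[T]}\norm{\nabla f(\bx_t)}^2\ge\frac{\min\{L\Delta,\sigma^2\}}{8K\sqrt T}.
\]
\end{theorem}

This covers the three families of schedules in~\cite{ds}. Their small step sizes satisfy (a). A constant step size satisfies (a) or (b) with $K=1$. A polynomial schedule $\eta_t=a/(L(b+t^\theta))$ with $a>0$ and $b,\theta\ge0$ (in units of $1/L$, as in \cite[Proposition~2]{ds}) satisfies (a) if $\theta\ge\frac12$ and (b) otherwise, with $K=\max\{2a,(b+1)/a\}$.

\begin{proof}
Take $f(\bx)=\frac\mu2\norm{\bx}^2$ with $0<\mu\le L$, and $\norm{\bx_1}^2=2\Delta/\mu$. Then $V_t=\E\norm{\nabla f(\bx_t)}^2$ satisfies
\[
V_1=2\mu\Delta,\qquad V_{t+1}=(1-\alpha_t)^2V_t+\alpha_t^2\sigma^2,\qquad\text{where }\alpha_t=\mu\eta_t .
\]
We choose $\mu$ so that every $V_t$ is at least $\beta=\min\{L\Delta,\sigma^2\}/(4K\sqrt T)$. In case (a), let $\mu=L/(2K\sqrt T)$. Then $\sum_t\alpha_t\le\frac12$, so $V_t\ge V_1/4\ge\beta$. In case (b), let $\mu=L$. Then $V_1\ge\beta$ and $\alpha_t\sigma^2\ge2\beta$, so $V_t\ge\beta$ implies $V_{t+1}\ge\beta+\alpha_t(\alpha_t\sigma^2-2\beta)\ge\beta$.

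The vector $\by=\nabla f(\bx_t)$ is Gaussian with covariance $\tau I_d$ for some $\tau\ge0$, and $V_t=\norm{\E\by}^2+d\tau$. Let $s=d/(4V_t)$, so that $2s\tau\le\frac12$. Using $\ln(1+z)\ge z/(1+z)$,
\[
\E e^{-s\norm{\by}^2}=(1+2s\tau)^{-d/2}\exp\Bigl(-\frac{s\norm{\E\by}^2}{1+2s\tau}\Bigr)\le\exp\Bigl(-\frac{sV_t}{1+2s\tau}\Bigr)\le e^{-d/6}.
\]
Markov's inequality gives $\Pr(\norm{\by}^2\le V_t/2)\le e^{d/8-d/6}\le\delta/T$, and a union bound over $t$ finishes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{second}
Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, A.~Sekhari, and K.~Sridharan.
Second-order information in non-convex stochastic optimization: Power and limitations.
In \emph{COLT}, 2020. arXiv:2006.13476.

\bibitem{acdfsw}
Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth.
Lower bounds for non-convex stochastic optimization.
\emph{Mathematical Programming}, 199:165--214, 2023.

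\bibitem{carmon}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
Lower bounds for finding stationary points~I.
\emph{Mathematical Programming}, 184:71--120, 2020.

\bibitem{cl}
M.~Crawshaw and M.~Liu.
Complexity lower bounds of adaptive gradient algorithms for non-convex stochastic optimization under relaxed smoothness.
In \emph{ICLR}, 2025. arXiv:2505.04599.

\bibitem{drori}
Y.~Drori.
The exact information-based complexity of smooth convex minimization.
\emph{Journal of Complexity}, 39:1--16, 2017.

\bibitem{ds}
Y.~Drori and O.~Shamir.
The complexity of finding stationary points with stochastic gradient descent.
In \emph{ICML}, PMLR 119:2658--2667, 2020. Statement numbers refer to arXiv:1910.01845.

\bibitem{fhl}
I.~Fatkhullin, F.~H\"ubler, and G.~Lan.
Can SGD handle heavy-tailed noise?
arXiv:2508.04860, 2025.

\bibitem{gl}
S.~Ghadimi and G.~Lan.
Stochastic first- and zeroth-order methods for nonconvex stochastic programming.
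\emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem{huber}
P.~J. Huber.
Robust estimation of a location parameter.
\emph{Annals of Mathematical Statistics}, 35(1):73--101, 1964.

\bibitem{jmm}
R.~Jiang, D.~Maladkar, and A.~Mokhtari.
Provable complexity improvement of AdaGrad over SGD: Upper and lower bounds in stochastic non-convex optimization.
arXiv:2406.04592, 2024.

\bibitem{thg}
A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur.
Exact worst-case performance of first-order methods for composite convex optimization.
\emph{SIAM Journal on Optimization}, 27(3):1283--1313, 2017.

\end{thebibliography}

\appendix

\section{Additional Proofs}\label{app}

We prove the last claim of Remark~\ref{rem:last}: \thmref{thm:main} holds as stated, in $\reals^T$, even if the Gram matrix seen by the aggregation rule includes $\bg_T=\nabla f(\bx_T)+\bxi_T$. The proof in~\cite{ds} does not treat this variant.

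Take $\bxi_T=\pm\sigma\be_0$ with an independent uniform sign. In the linear run, the full Gram matrix depends on this sign only. There are thus at most two possible vectors $(\zeta_t)$. Including both in $C_k$, each $A_k$ has at most four points, and so at most three gaps.

To pay for the third gap, we let $h'$ rise faster where it is small. Put $\kappa=2\lambda/\sqrt3$, and in \lemref{lem:h} use
\[
h'(r)=\min\bigl\{\lambda,\ \kappa\tanh\bigl(L(r-p)/\kappa\bigr),\ L(q-r)\bigr\}.
\]
Then $|h'|\le\lambda<\kappa$, and $-L\le h''\le L(1-h'^2/\kappa^2)$ outside a finite set. The area of the first triangle is replaced by
\[
\int_0^\infty\bigl(\lambda-\kappa\tanh(Lr/\kappa)\bigr)_+\,dr=\frac{\lambda^2}L\int_0^1\frac{1-y}{1-3y^2/4}\,dy=\frac{\lambda^2}L\Bigl(\frac{2\ln(2+\sqrt3)}{\sqrt3}-\frac{4\ln2}3\Bigr)<0.6\,\frac{\lambda^2}L .
\]
Each gap therefore costs at most $1.1\lambda^2/L$, and Step~2 gives $\nabla F=\bgamma$ and $F\ge-B$ on $S$, now with $B=3.3\,n\lambda^2/L$.

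In Step~3, take $M=G^2+n\kappa^2$ and $\phi'(z)=\clip(1+L(z+B)/M)$. Since $3.3+\frac23<4$, condition~\eqref{eq:budget} gives $f\ge-B-M/(2L)\ge-\Delta$. For any $\bw=(w_0,\dots,w_n)$, the Cauchy--Schwarz inequality yields
\[
\phi''(F)\,\langle\nabla F,\bw\rangle^2\le L\Bigl(w_0^2+\sum_{k=1}^n\frac{h_k'^2}{\kappa^2}\,w_k^2\Bigr).
\]
Also $-L\le\phi'(F)h_k''\le L(1-h_k'^2/\kappa^2)$ and $\phi''\ge0$. Substituting these into~\eqref{eq:hess} gives $-LI\preceq\nabla^2f\preceq LI$ almost everywhere, as required. \qed

\end{document}
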